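\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Stationary probabilities in DPS systems with general service times]
{Universal estimates and sharp asymptotics of the stationary probabilities in Discriminatory Processor Sharing systems with general service times}
\author{Claude}
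\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the discriminatory processor sharing (DPS) system with Poisson arrivals, finitely many classes, arbitrary service time distributions and load less than one. The first result determines the stationary probability of every state up to a factor that is bounded in terms of the weights alone. The estimate has the shape of the egalitarian product form, with an exponent given by a scalar Volterra equation. The second result gives the limiting ratios of neighbouring probabilities in every direction with positive components. The third result gives the exact asymptotics in these directions under Cram\'er's condition, and also when one class has a regularly varying tail of index less than $-1$ that dominates the other tails in a weighted sense. Some condition is necessary here: for unequal weights and Baire-generic service time distributions, the constant factor oscillates.
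\end{abstract}
\maketitle

\section{Introduction}

In the discriminatory processor sharing (DPS) system of Kleinrock \cite{Kl}, flows of $I$ classes are served simultaneously. When $n_1,\ldots,n_I$ flows are present, each flow of class $i$ receives the fraction $g_i/\sum_jg_jn_j$ of the capacity, where $g_1,\ldots,g_I$ are positive weights. If the arrivals are Poisson and the weights are equal, then
\begin{equation}\label{PS}
P_n=(1-\rho)\frac{(n_1+\ldots+n_I)!}{n_1!\cdots n_I!}\prod_{i=1}^I\rho_i^{n_i}
\end{equation}
is the stationary distribution for all service time distributions with class loads $\rho_i$ and total load $\rho<1$ \cite{Co}. We ask what remains of \eqref{PS} when the weights differ.

Fayolle, Mitrani and Iasnogorodski \cite{FMI} derived equations for the conditional mean response times. Avrachenkov et al.\ \cite{AABN} showed that the mean queue lengths are finite whenever $\rho<1$. Moments and heavy-traffic limits of the queue lengths were found for exponential service times by Rege and Sengupta \cite{RS}, and for phase-type ones in \cite{KNB,VAN}. Bonald and Prouti\`ere \cite{BP} bounded the system by two insensitive systems, of which the upper one may be unstable although $\rho<1$. Grishechkin \cite{Gr} represented processor sharing systems as time-changed branching processes; see also \cite{Lu}. Surveys are given in \cite{AAA,ABP}.

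Our starting point is the paper of Abramov \cite{Ab} on exponential service times. He showed that a closed product geometric form requires equal weights. He also studied the ratios of neighbouring probabilities along rays, under an additional restriction on the loads. The asymptotics of $P_n$ itself was left open, with the conjecture that the geometric decay is accompanied by the power $-(I-1)/2$ of the number of flows.

The present paper treats this problem for arbitrary service time distributions, for which we know of no earlier determination even of the logarithmic asymptotics. Theorem \ref{T1} says that \eqref{PS} survives up to a bounded factor once the loads are allowed to depend on the direction of $n$. The bound on this factor does not depend on the state, the arrival rates or the service time distributions. In particular, the queue lengths have geometric tails however heavy the service times are. Theorem \ref{T2} gives the limiting ratios. Theorem \ref{T3} finds the exact constant for light tails and for regularly varying tails, and shows that in general no constant exists. The power conjectured in \cite{Ab} is thereby confirmed, but the geometric rates stated there have to be replaced (Remark \ref{R}).

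The branching representation that we use is that of \cite{Gr}. For equal weights it leads to a linear equation, that of the scale function of a L\'evy process (cf.\ \cite{LSZ}). For unequal weights the equation is nonlinear. We extract from it two facts that do not involve the service time distributions: a coefficientwise inequality (Lemma \ref{Lcoef}) and an estimate on complex tori (Lemma \ref{Ltorus}). The norm and the series expansion in Section \ref{S2} are adapted from the theory of quadratic backward stochastic differential equations \cite{Te,KP}. The Gaussian integral in Lemma \ref{Ltransfer} is the one familiar from smooth poles of multivariate generating functions \cite{PW}.

Section \ref{Sres} contains the model and the results, and Section \ref{Sproofs} the proofs. In Section \ref{Sdir} we find the most likely direction. Section \ref{Send} ends the paper with an open problem.

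\section{The system, notation and main results}\label{Sres}

There are $I\ge2$ classes and one server of unit capacity. Flows of class $i$ arrive in a Poisson process of rate $\lambda_i>0$, and their service times are distributed as $B_i>0$. All arrival processes and service times are independent. We put $\rho_i=\lambda_i\E B_i$ and always assume $\rho=\sum_i\rho_i<1$. Let $Q$ be the stationary vector of queue lengths and $P_n=\Pb\{Q=n\}$.

We write $\mathbf g=(g_1,\ldots,g_I)$, $g_-=\min g_i$, $g_+=\max g_i$ and $L_i=B_i/g_i$. The vector of ones is $\one$ and the $i$th unit vector is $\one_i$. A \emph{direction} is a probability vector with positive components. For a state $n$, put
\[
|n|=\sum_in_i,\qquad N=\sum_ig_in_i,\qquad \sigma_i=\frac{g_in_i}N\ \ (n\ne0),\qquad
b(n)=\sqrt{\frac{|n|+1}{\prod_i(n_i+1)}}.
\]
Let $\Ent(\sigma|p)=\sum_i\sigma_i\ln(\sigma_i/p_i)$. The variables $a$ and $z$ are always related by $z_i=e^{g_ia_i}$, and $z^n=\prod_i z_i^{n_i}$.

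\begin{defn}
Let $\cK$ be the set of $a\in\mathbb R^I$ for which the equation
\begin{equation}\label{V}
\Phi'(u)=\sum_{i=1}^I\lambda_i\E\Big[z_i^{1\{L_i>u\}}e^{g_i[\Phi(u)-\Phi((u-L_i)^+)]}-1\Big],\qquad\Phi(0)=0,
\end{equation}
has a real locally Lipschitz solution on the whole of $[0,\infty)$. Put
\[
J(n)=\sup_{a\in\cK}\sum_ig_in_ia_i,\qquad\Lambda(a)=\inf\{s:a-s\one\in\cK\}.
\]
\end{defn}

\begin{thm}\label{T1}
There is a constant $C$, depending only on $\mathbf g$, such that for all arrival rates and service time distributions with $\rho<1$, and all states $n$,
\begin{equation}\label{main}
C^{-1}(1-\rho)\,b(n)e^{-J(n)}\le P_n\le C(1-\rho)\,b(n)e^{-J(n)}.
\end{equation}
For $n\neq0$ the exponent satisfies
\begin{equation}\label{Jbound}
\frac N{g_+}\sum_i\sigma_i\ln\frac{\sigma_i}{\rho_i}\le J(n)\le\frac N{g_-}\sum_i\sigma_i\ln\frac{\sigma_i}{\rho_i}.
\end{equation}
\end{thm}

\begin{thm}\label{T2}
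The function $\Lambda$ is convex and real analytic on $\mathbb R^I$, and $\cK=\{\Lambda\le0\}$. The kernel of its Hessian is $\mathbb R\one$. For each direction $\sigma$ there is a unique $a^*\in\partial\cK$ with $\nabla\Lambda(a^*)=\sigma$, and $a^*$ depends analytically on $\sigma$. If all components of $n$ are positive and $z_i^*=e^{g_ia_i^*}$, then $J(n)=\sum_in_i\ln z_i^*$ and
\begin{equation}\label{ratio}
\Big|z_i^*\frac{P_{n+\one_i}}{P_n}-1\Big|\le\frac C{\sqrt{n_i}},\qquad i=1,\ldots,I,
\end{equation}
where $C$ depends only on $\mathbf g$.
\end{thm}

For such $n$, Stirling's formula turns \eqref{main} into the statement that $P_n$ is within a bounded factor of
\[
(1-\rho)\frac{|n|!}{n_1!\cdots n_I!}\prod_i\widehat\rho_i^{\,n_i},\qquad\widehat\rho_i=\frac{n_i}{|n|z_i^*}.
\]
The numbers $\widehat\rho_i$ depend on $n$ only through $n/|n|$.

Let $H$ be the Hessian of $\Lambda$ at $a^*$ with its last row and column deleted. For $n$ with positive components define $\kappa_n$ by
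\[
P_n=\kappa_n\,\frac{(1-\rho)\,g_1\cdots g_I}{\sqrt{(2\pi N)^{I-1}\det H}}\;e^{-J(n)}.
\]

\begin{thm}\label{T3}
Fix a direction $\gamma$. In \textup{(a)} and \textup{(b)}, let $|n|\to\infty$ with $n/|n|\to\gamma$.

\textup{(a)} Assume that $\sum_i\lambda_i(\E e^{\theta B_i}-1)=\theta$ for some $\theta>0$, and that $\E B_ie^{\theta B_i}<\infty$ for all $i$. Then $\kappa_n\to\theta/\nu$, where $\nu$ is the unique positive root of
\begin{equation}\label{nu}
\nu=\sum_i\lambda_ig_i\E\big[e^{\theta B_i}(1-e^{-\nu B_i/g_i})\big].
\end{equation}

\textup{(b)} Assume that for some class, labelled $1$, the tail $\Pb\{B_1>x\}$ is regularly varying with index $-\alpha<-1$. Assume also that for each $i\ne1$ we have $\E B_i^{\alpha_i}<\infty$ for some $\alpha_i$ with
\[
\frac{\alpha_i-1}{g_i}>\frac{\alpha-1}{g_1}.
\]
Then $\kappa_n\to1/g_1$.

\textup{(c)} Fix the weights and the arrival rates. Equip the $I$-tuples $(F_i)$ of service time distributions having $\rho<1$ with the metric $\sum_i\int(1+x)|F_i-\widetilde F_i|(dx)$. For all tuples in a dense $G_\delta$ set, each of $1/g_1,\ldots,1/g_I$ is a limit point of $\kappa_{\lfloor M\gamma\rfloor}$ as $M\to\infty$.
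\end{thm}

Part (a) covers all exponential, phase-type and bounded service times. In part (b), the class that determines the constant need not have the heaviest tail.

\begin{rem}\label{R}
Let the service times be exponential with rates $\mu_i$. Divide the balance equation at $n$ by $P_n$ and use \eqref{ratio}. This shows that the vector $x$ of limiting ratios satisfies
\[
\mathcal H(x):=\sum_i(x_i-1)(\mu_i\sigma_i-\lambda_i/x_i)=0.
\]
The value stated in \cite[Theorem 2.3]{Ab} is $(\Delta^{(1)}-c\Delta^{(2)})/(1-c)$, with $c=\mathcal H(\Delta^{(1)})/\mathcal H(\Delta^{(2)})$. Under the assumptions made there, $\Delta_i^{(1)}\le\rho_i/\sigma_i\le\Delta_i^{(2)}<1$, and each of the first two inequalities is strict for some $i$. Hence $\mathcal H(\Delta^{(1)})>0>\mathcal H(\Delta^{(2)})$ and $c<0$. Since $\mathcal H$ is strictly convex, it is negative at the stated value, which therefore cannot be the limit.
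\end{rem}

\section{Proofs of the main results}\label{Sproofs}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\mathbf g$. Functions of $u$ are locally Lipschitz, and relations for their derivatives hold almost everywhere. For power series in $z$, the notation $F\preceq G$ means that $G-F$ has nonnegative coefficients.

\subsection{Preliminaries}

\subsubsection{Two operators}
Adjoin points $\dagger_1,\ldots,\dagger_I$ to $[0,\infty)$. A \emph{jump} is a pair $(i,l)$ with $l>0$. It leads from $u\ge0$ to $v=u-l$ if $l\le u$, and to $v=\dagger_i$ otherwise. We write $\Delta f=f(u)-f(v)$. In an integral over jumps, $g$ stands for $g_i$. Let
\[
m(\{i\}\times dl)=\lambda_ig_i\Pb\{L_i\in dl\},\qquad\text{so that}\quad\int l\,dm=\rho.
\]
A \emph{kernel} $k=(k_u)$ is a family of possibly complex measures on jumps whose densities with respect to $m$ are bounded for bounded $u$. Put
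\[
\cL_kf=f'-\int\Delta f\,dk_u,\qquad\cN_kf=\int\frac{e^{g\Delta f}-1}g\,dk_u.
\]
With the convention $\Phi(\dagger_i)=-a_i$, equation \eqref{V} reads $\Phi'=\cN_m\Phi$. Direct calculation gives
\begin{align}
\cL_k(fh)&=f\cL_kh+h\cL_kf+\int\Delta f\,\Delta h\,dk,\label{prod}\\
\cL_ke^{-sf}&=se^{-sf}\Big(\int\frac{e^{s\Delta f}-1}s\,dk-f'\Big).\label{exp}
\end{align}
Since $(e^{sx}-1)/s$ is nondecreasing in $s$, for real $f$ and $k\ge0$ we obtain
\begin{equation}\label{subsup}
f'\ge\cN_kf\ \Rightarrow\ \cL_ke^{-g_-f}\le0,\qquad f'\le\cN_kf\ \Rightarrow\ \cL_ke^{-g_+f}\ge0.
\end{equation}

We have $\Delta f=\int_{(u-l)^+}^uf'+1\{l>u\}(f(0)-f(\dagger_i))$. Thus $\cL_kf=F$ is a linear Volterra equation for $f'$ with a locally bounded kernel. Its Neumann series yields two comparison principles.
\begin{itemize}
\item[(V1)] If $|k|\le\hat k$, $|\cL_kf|\le\cL_{\hat k}\hat f$ and $|f(0)-f(\dagger_i)|\le\hat f(0)-\hat f(\dagger_i)$ for all $i$, then $|f'|\le\hat f'$ and $|\Delta f|\le\Delta\hat f$.
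\item[(V2)] If $f$ and the density of $k$ are power series in $z$, $k\succeq0$, $\cL_kf\succeq0$, and $f$ vanishes at $0$ and at all $\dagger_i$, then $f\succeq0$.
\end{itemize}

For $k\ge0$, let $X$ be the Markov process that increases at unit speed, jumps from $u$ with intensity $k_u$, and is absorbed at the points $\dagger_i$. Let $\tau_T$ be the time at which it reaches $T$ or is absorbed. The jump rate is bounded on $[0,T]$, so $\tau_T$ has a finite mean. For $u\le T$, Dynkin's formula states that
\begin{equation}\label{dyn}
\E_uf(X_{\tau_T})-f(u)=\E_u\int_0^{\tau_T}\cL_kf(X_t)\,dt.
\end{equation}
Let $\psi_k$ be the solution of $\cL_k\psi_k=0$ with $\psi_k(0)=1$ and $\psi_k(\dagger_i)=0$. It is nondecreasing, and \eqref{dyn} gives $\Pb_u\{X_{\tau_T}=T\}=\psi_k(u)/\psi_k(T)$. Consequently,
\begin{equation}\label{mono}
\cL_kf\ge0\ \text{ and }\ f(\dagger_i)=0\text{ for all }i\quad\Rightarrow\quad f/\psi_k\text{ is nondecreasing}.
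\end{equation}

\subsubsection{The branching representation}
Put $\pi_n=P_n/(1-\rho)$ and $\Pi(a)=\sum_n\pi_nz^n$. Let $\cD$ be the interior of the set of real $a$ at which this series converges. It is convex, contains all vectors with negative components, and is stable under decreasing the components. Put
\[
D=\sum_i\frac\partial{\partial a_i}=\sum_ig_iz_i\frac\partial{\partial z_i}.
\]

Following \cite{Gr}, run a busy period on the clock $du=dt/\ip{Q(t)}{\mathbf g}$, and let $Z(u)$ be the state at time $u$. On this clock a class $i$ flow stays for a time distributed as $L_i$, and class $j$ flows arrive at rate $\lambda_j\ip{Z(u)}{\mathbf g}$. Hence $Z$ is a branching process in which each living individual of class $i$ bears individuals of class $j$ at rate $g_i\lambda_j$. Let $\Pb^j$ refer to one ancestor of class $j$. Busy periods of this kind start at rate $(1-\rho)\lambda_j$, so the regenerative formula gives
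\begin{equation}\label{green}
\pi_n=N\sum_j\lambda_j\int_0^\infty\Pb^j\{Z(u)=n\}\,du,\qquad n\ne0.
\end{equation}
Define
\[
\phi(u)=\sum_j\lambda_j\E^j[z^{Z(u)};Z(u)\ne0],\qquad q(u)=\sum_j\lambda_j\Pb^j\{Z(u)\ne0\}.
\]
The function $q$ is nonincreasing, and it is integrable by \eqref{green}. From now on
\[
\Phi(u)=\Phi(u;a)=\int_0^u(\phi-q),\qquad\Phi(\dagger_i)=-a_i,\qquad R(a)=\Phi(\infty;a).
\]
By \eqref{green} these series converge absolutely for $\operatorname{Re}a\in\cD$, and $\Pi=1+DR$.

Condition on the lifetime of the ancestor and apply the exponential formula to the Poisson process of its children. This gives
\begin{equation}\label{anc}
\E^iz^{Z(u)}=\E\Big[z_i^{1\{L_i>u\}}\exp\Big(g_i\int_{(u-L_i)^+}^u(\phi-q)\Big)\Big]
\end{equation}
whenever the series for $\Phi(u)$ converges absolutely. So $\Phi$ solves \eqref{V}. The kernel
\[
k^a=e^{g\Delta\Phi}m
\]
satisfies $k^a\succeq0$. Differentiating \eqref{V}, we get $\cL_{k^a}(\partial\Phi/\partial a_i)=0$. Therefore
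\[
\psi:=1+D\Phi=\psi_{k^a},\qquad\psi(\infty)=\Pi.
\]
We write $k$ for $k^a$ when $a$ is clear from the context.

\subsection{Auxiliary lemmas}

Subscripts on $\Phi$, $R$, $\psi$ and $\Pi$ that are class indices denote derivatives in the variables $z_i$.

\begin{lem}\label{Lcoef}
For all $i,j$ and $0\le u\le\infty$,
\begin{equation}\label{coef}
g_-\Phi_i\Phi_j\preceq\Phi_{ij}\preceq g_+\Phi_i\Phi_j.
\end{equation}
Consequently,
\begin{gather}
g_-\psi(\psi-1)\preceq D\psi\preceq g_+\psi(\psi-1),\label{ric}\\
g_-\Pi R_i\preceq\Pi_i\preceq g_+\Pi R_i,\qquad\Pi_{ij}\preceq2g_+^2\Pi R_iR_j,\label{mom}\\
[z^n]\,\Pi^r\le(1+N/g_-)^{r-1}\pi_n,\qquad r=1,2,\ldots,\label{conv}
\end{gather}
where $[z^n]$ denotes the coefficient of $z^n$.
\end{lem}

\begin{proof}
In this proof, set $\Phi_i$ and $\Phi_{ij}$ equal to zero at the absorbing points. Let $c_i=\lambda_i\Pb\{L_i>u\}e^{g_i\Phi(u)}$. Differentiating \eqref{V} gives $\cL_k\Phi_i=c_i$. A second differentiation, and \eqref{prod}, give
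\begin{align*}
\cL_k\Phi_{ij}&=\int g\,\Delta\Phi_i\,\Delta\Phi_j\,dk+g_ic_i\Phi_j+g_jc_j\Phi_i,\\
\cL_k(\Phi_i\Phi_j)&=\int\Delta\Phi_i\,\Delta\Phi_j\,dk+c_i\Phi_j+c_j\Phi_i.
\end{align*}
Every factor on the right has nonnegative coefficients. Applying (V2) to $\Phi_{ij}-g_-\Phi_i\Phi_j$ and to $g_+\Phi_i\Phi_j-\Phi_{ij}$, we obtain \eqref{coef}.

Since $\psi_i=g_i\Phi_i+\sum_jg_jz_j\Phi_{ij}$, it follows that $g_-\psi\Phi_i\preceq\psi_i\preceq g_+\psi\Phi_i$. This implies \eqref{ric} and the first part of \eqref{mom}. One more differentiation gives the second part. Finally, \eqref{ric} yields $rg_-\Pi^{r+1}\preceq(D+rg_-)\Pi^r$, and $D$ multiplies the coefficient of $z^n$ by $N$. This proves \eqref{conv}.
\end{proof}

\begin{lem}\label{Lpole}
The concave function $\epsilon(a)=\sup\{s:a+s\one\in\cD\}$ is finite, $0\in\cD$, and
\begin{equation}\label{pole}
1-e^{-g_-\epsilon(a)}\le\frac1{\Pi(a)}\le1-e^{-g_+\epsilon(a)},\qquad a\in\cD.
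\end{equation}
Moreover, $R(a)\to\infty$ as $\epsilon(a)\downarrow0$.
\end{lem}

\begin{proof}
Iterating \eqref{ric} gives $D^j\Pi\le j!g_+^j\Pi^{j+1}$ on $\cD$. By Tonelli's theorem, $\Pi(a+s\one)<\infty$ for $s<1/(g_+\Pi(a))$. Hence $\Pi\ge1/(g_+\epsilon)$ on $\cD$. As $\Pi(0)<\infty$, this forces $0\in\cD$. By \eqref{ric}, the negative function $\ln(1-1/\Pi)$ has derivative in $[g_-,g_+]$ along $\one$. So $\epsilon$ is finite, and integration up to $\partial\cD$ gives \eqref{pole}. The last claim follows from $DR=\Pi-1$ and $R\ge-\int_0^\infty q$.
\end{proof}

\begin{lem}\label{Lmax}
Let $a^*\in\partial\cD$. Then $\Phi^*=\Phi(\cdot\,;a^*)$ is finite on $[0,\infty)$ and solves \eqref{V}. If $f'\ge\cN_mf$ and $f(\dagger_i)\le-a_i^*$ for all $i$, then $f\le\Phi^*$. Furthermore, $\cK=\overline\cD$ and $\Lambda=-\epsilon$.
\end{lem}

\begin{proof}
Let $a=a^*-s\one$ with $s>0$. By \eqref{subsup} and \eqref{dyn} for the kernel $m$,
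\[
e^{-g_-\Phi(u;a)}\ge\min_ie^{g_-a_i}\,\Pb_u\{X\text{ is absorbed}\}.
\]
The probability is positive and does not depend on $s$. The first claim follows by monotone convergence and \eqref{anc}.

Put $\tilde f=-g_-^{-1}\ln(e^{-g_-f}+e^{-g_-R(a)})$ and $w=e^{g_-(\tilde f(u)-f(u))}\in(0,1)$. Then $\tilde f'=wf'$, and by convexity
\[
e^{g\Delta\tilde f}=(1-w+we^{g_-\Delta f})^{g/g_-}\le1-w+we^{g\Delta f}.
\]
Hence $\tilde f'\ge\cN_m\tilde f$. The difference $h=\tilde f-\Phi(\cdot\,;a)$ therefore satisfies $\cL_{\tilde k}h\ge0$, where $\tilde k=(\int_0^1e^{tg\Delta h}dt)\,k^a$. Also $h(\dagger_i)\le0$ and $\limsup_{u\to\infty}h(u)\le0$. By \eqref{dyn}, $h\le0$. Letting $s\downarrow0$, so that $R(a)\to\infty$, we get $f\le\Phi^*$.

We already know that $\overline\cD\subset\cK$. Conversely, let $f$ solve \eqref{V} at some $a$. Compare $f-\epsilon(a)$ with $\Phi^*$ for $a^*=a+\epsilon(a)\one$. At $u=0$ this gives $\epsilon(a)\ge0$.
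\end{proof}

For $a\in\cD$ put
\[
p_0=\frac1\Pi,\qquad p_i=\frac1\Pi\frac{\partial R}{\partial a_i}\quad(i=1,\ldots,I).
\]
These positive numbers add up to one. Sums over $i$ never include $p_0$. For the process with kernel $k^a$, let $p_i^T=\Pb_0\{X_{\tau_T}=\dagger_i\}$. Formula \eqref{dyn} for $\partial\Phi/\partial a_i$ gives $p_i^T=\psi(T)^{-1}\partial\Phi(T)/\partial a_i$. So $p_i$ is the probability of absorption at $\dagger_i$, and
\begin{equation}\label{pT}
0\le p_i-p_i^T\le1/\psi(T).
\end{equation}
At $a=0$, \eqref{green} shows that $p_i=\sum_{n\ne0}\sigma_iP_n$. This is the mean capacity used by class $i$, which equals $\rho_i$.

\begin{lem}\label{Lsand}
For $a\in\cD$ and $\xi\in\mathbb R^I$,
\begin{equation}\label{sand}
\frac1{g_-}\ln\sum_ip_ie^{g_-\xi_i}\le\Lambda(a+\xi)\le\frac1{g_+}\ln\sum_ip_ie^{g_+\xi_i}.
\end{equation}
\end{lem}

\begin{proof}
First let $a+\xi\in\cD$. The function $\Theta=\Phi(\cdot\,;a+\xi)-\Phi(\cdot\,;a)$ satisfies $\Theta'=\cN_{k^a}\Theta$, $\Theta(0)=0$ and $\Theta(\dagger_i)=-\xi_i$. By \eqref{subsup} and \eqref{dyn},
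\[
\sum_ip_ie^{g_-\xi_i}+p_0e^{-g_-\Theta(\infty)}\le1\le\sum_ip_ie^{g_+\xi_i}+p_0e^{-g_+\Theta(\infty)}.
\]
For general $\xi$, apply this to $\xi-s\one$ and let $s\downarrow\Lambda(a+\xi)$. Then $\Theta(\infty)\to\infty$ by Lemma \ref{Lpole}.
\end{proof}

\begin{lem}\label{Ltorus}
Let $a\in\cD$ and $y\in\mathbb T:=\prod_i[-\pi/g_i,\pi/g_i]$. Put
\[
d(y)=p_0+\Big|\sum_ip_iy_i\Big|+\sum_ip_iy_i^2.
\]
Then $|D^j\Pi(a+\ii y)|\le C_jd(y)^{-j-1}$ for $j\ge0$, where $C_j$ depends only on $j$ and $\mathbf g$.
\end{lem}

\begin{proof}
Let $k$ and $\psi$ correspond to the real point $a$. Write
\[
\Theta=\Phi(\cdot\,;a+\ii y)-\Phi(\cdot\,;a)=-S+\ii V.
\]
Then $\Theta(0)=0$, $S(\dagger_i)=0$ and $V(\dagger_i)=-y_i$. The function $S$ is nondecreasing because $\phi\succeq0$. From $\Theta'=\cN_k\Theta$ we get
\begin{equation}\label{S}
S'=\int\frac{1-e^{-g\Delta S}\cos(g\Delta V)}g\,dk.
\end{equation}
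Put $\hat k=|k^{a+\ii y}|=e^{-g\Delta S}k$ and $\hat\psi=\psi_{\hat k}$. By (V1), $\hat\psi\le\psi$.

\emph{Step 1.} We show by induction on $j\ge1$ that, at the point $a+\ii y$,
\begin{equation}\label{ind}
|(D^j\Phi)'|\le C_j(\hat\psi^j)',\qquad|\Delta D^j\Phi|\le C_j\hat\psi(u)^{j-1}\Delta\hat\psi.
\end{equation}
For $j=1$ this is (V1). For $j\ge2$, differentiation of \eqref{V} expresses $\cL_{k^{a+\ii y}}D^j\Phi$ as a finite sum of terms
\[
\int g^{r-1}\Delta D^{j_1}\Phi\cdots\Delta D^{j_r}\Phi\,dk^{a+\ii y},\qquad r\ge2,\quad j_1+\ldots+j_r=j.
\]
By the induction hypothesis its modulus is at most $C_j\hat\psi^{j-2}\int(\Delta\hat\psi)^2d\hat k$. On the other hand, $j(1-x)-(1-x^j)\ge(1-x)^2$ on $[0,1]$, so
\[
\cL_{\hat k}\hat\psi^j\ge\hat\psi^{j-2}\int(\Delta\hat\psi)^2d\hat k.
\]
Now (V1) gives \eqref{ind}. It follows that $|D^j\Pi(a+\ii y)|\le C_j\hat\psi(\infty)^{j+1}$. It remains to prove that $d(y)\le C/\hat\psi(\infty)$.

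\emph{Step 2.} By \eqref{S}, $S'\ge\cN_{\hat k}S$. By \eqref{subsup} and \eqref{mono}, the ratio $(1-e^{-g_-S})/\hat\psi$ is nondecreasing. Hence, for every $T$,
\begin{equation}\label{surv}
\frac1{\hat\psi(\infty)}\ge\frac{1-e^{-g_-S(T)}}{\psi(T)}.
\end{equation}

\emph{Step 3.} Suppose that $|\Theta|\le\delta:=1/(2g_+)$ on $[0,T]$. For jumps from $[0,T]$ we then have $0\le\Delta S\le\delta$ and $|g\Delta V|\le\pi+1$. By \eqref{exp} and \eqref{S},
\[
\frac{\cL_ke^{2g_+S}}{2g_+e^{2g_+S}}=\int\Big[\frac{1-e^{-g\Delta S}}g-\frac{1-e^{-2g_+\Delta S}}{2g_+}+e^{-g\Delta S}\,\frac{1-\cos(g\Delta V)}g\Big]dk,
\]
and the integrand is at least $c|\Delta\Theta|^2$. Also $\cL_k\Theta=\int g^{-1}(e^{g\Delta\Theta}-1-g\Delta\Theta)\,dk$. Together with \eqref{prod}, this gives
\[
|\cL_k\Theta|+\big|\cL_k|\Theta|^2\big|\le C\int|\Delta\Theta|^2dk\le C\cL_ke^{2g_+S}\quad\text{on }[0,T].
\]
Applying \eqref{dyn} with $u=0$ to the three functions, we obtain
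\[
\Big|\frac{\Theta(T)}{\psi(T)}-\ii\sum_ip_i^Ty_i\Big|+\frac{|\Theta(T)|^2}{\psi(T)}+\sum_ip_i^Ty_i^2\le C\frac{S(T)}{\psi(T)}.
\]
In view of \eqref{pT}, this implies $d(y)\le C/\psi(T)$ and $|\Theta(T)|^2\le CS(T)$.

If $|\Theta|<\delta$ on $[0,\infty)$, let $T\to\infty$ to get $d(y)\le C/\psi(\infty)\le C/\hat\psi(\infty)$. Otherwise take the first $T$ with $|\Theta(T)|=\delta$. Then $S(T)\ge c$, and \eqref{surv} gives the same conclusion.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The case $n=0$ is trivial, so let $n\ne0$. Since $\Lambda(a+s\one)=\Lambda(a)+s$, we have $J(n)=N\sup_a[\ip\sigma a-\Lambda(a)]$. Thus \eqref{Jbound} follows from \eqref{sand} at $a=0$ and the identity
\begin{equation}\label{gibbs}
\sup_\xi\Big[\ip\sigma\xi-\frac1s\ln\sum_ip_ie^{s\xi_i}\Big]=\frac{\Ent(\sigma|p)}s,\qquad s>0.
\end{equation}

\subsubsection{The upper bound}
Choose $a'\in\partial\cK$ with $N\ip\sigma{a'}\ge J(n)-1$, and put $a=a'-\one/N$. Then $z^n\ge e^{J(n)-2}$, and $p_0\ge c/N$ by \eqref{pole}. By \eqref{sand} and \eqref{gibbs}, $J(n)\ge N\ip\sigma a+N\Ent(\sigma|p)/g_+$. Relative entropy dominates the squared Hellinger distance, so
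\[
\sum_i(\sqrt{\sigma_i}-\sqrt{p_i})^2\le\Ent(\sigma|p)\le2g_+/N.
\]
For $y\in\mathbb T$ this gives
\[
\sum_i\sigma_iy_i^2\le2\sum_ip_iy_i^2+\frac CN,\qquad|\ip{\sigma-p}y|^2\le\frac CN\sum_i(\sigma_i+p_i)y_i^2.
\]
Therefore
\[
w(y):=1+N|\ip\sigma y|+\sum_i(n_i+1)y_i^2\le CNd(y).
\]
Take $j=I+1$. Fourier inversion and Lemma \ref{Ltorus} give
\begin{gather}
N^j\pi_nz^n=\frac{g_1\cdots g_I}{(2\pi)^I}\int_{\mathbb T}D^j\Pi(a+\ii y)e^{-\ii N\ip\sigma y}dy,\label{four}\\
|D^j\Pi(a+\ii y)|\le CN^{j+1}w(y)^{-j-1}.\label{dom}
\end{gather}
Label the classes so that $n_I$ is the largest component; then $\sigma_I\ge c$. In the variables $N\ip\sigma y$ and $y_i\sqrt{n_i+1}$, $i<I$, we find
\begin{equation}\label{int}
N\int_{\mathbb T}w(y)^{-j}dy\le C\prod_{i<I}(n_i+1)^{-1/2}\le Cb(n).
\end{equation}
Thus $\pi_nz^n\le Cb(n)$, which proves the upper bound.

\subsubsection{The lower bound}
By \eqref{conv}, it is enough to bound a high convolution power of $\pi$ from below. We do this by a local limit argument.

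Suppose that $\pi_ne^{J(n)}/b(n)\to0$ along a sequence of states and of systems with weights $\mathbf g$. Passing to a subsequence, we split the classes into a set $\cA$ on which $n_i$ is constant and a set $\cB$ on which $n_i\to\infty$. If $\cB$ is nonempty, we may assume that $n_I$ is the largest component. If either set is empty, the corresponding variables below are absent. Constants may now depend on $n_i$, $i\in\cA$, but not on the large integer $r$ that we fix next.

\emph{Step 1: a change of measure.} Put $\bar n_i=\max(n_i,1)$. The function $\sum_i\bar n_i\ln z_i-r\ln\Pi$ attains its maximum on $\cD$. Indeed, the components of $a$ are bounded above on $\cD$ by \eqref{sand}, $\Pi\ge1$, and $\Pi\to\infty$ at $\partial\cD$. Let $a$ be the maximum point, and let $\zeta$ be a random vector with $\Pb\{\zeta=x\}=\pi_xz^x/\Pi(a)$. Then $r\E\zeta=\bar n$.

Put $\beta_i=z_iR_i=p_i/(g_ip_0)$. By \eqref{mom},
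\begin{equation}\label{beta}
c\bar n_i/r\le\beta_i\le C\bar n_i/r,\qquad\E\big[|\zeta_\cA|(|\zeta_\cA|-1)\big]\le C/r^2,
\end{equation}
where $\zeta_\cA=(\zeta_i)_{i\in\cA}$. We take $r$ so large that $\sum_\cA\beta_i\le1$, and go so far along the sequence that $\beta_i\ge1$ on $\cB$.

Replace the variables $t_i$, $i\in\cB$, by
\[
s_i=\sqrt{\beta_i}\,t_i\quad(i\in\cB\setminus\{I\}),\qquad s_I=\sum_{i\in\cB}\beta_it_i.
\]
The Jacobian is $\Omega=\beta_I\prod_{i\in\cB\setminus\{I\}}\sqrt{\beta_i}$, with $\Omega=1$ if $\cB$ is empty. Define the random vector $Y$ by $\ip sY=\sum_\cB t_i\zeta_i$.

Since $\beta_I\ge c\max_i\beta_i$ and $\beta_I\geq1$, we have $\sum_\cB\beta_it_i^2\le C|s|^2$. Let $\xi_i=t_i/g_i$ on $\cB$ and $\xi_i=0$ on $\cA$. For $|s|\le c$,
\[
\sum_ip_ie^{g_+\xi_i}\le1-p_0+p_0(g_+|s_I|+C|s|^2)\le1-p_0/2.
\]
By \eqref{sand} and \eqref{pole}, $1/\Pi(a+\xi)\ge1-(1-p_0/2)^{g_-/g_+}\ge g_-p_0/(2g_+)$. Thus
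\begin{equation}\label{expY}
\E e^{\ip sY}\le2g_+/g_-,\qquad|s|\le c.
\end{equation}
For $t\in[-\pi,\pi]^I$, Lemma \ref{Ltorus} with $j=0$ and $y_i=t_i/g_i$ gives
\begin{equation}\label{cf}
\big|\E e^{\ii\ip sY+\ii\ip{t_\cA}{\zeta_\cA}}\big|\le\frac{Cp_0}{d(y)}\le\frac{C_0}{1+|s|},
\end{equation}
with a constant $C_0\geq1$.

\emph{Step 2: the limit for fixed $r$.} Along a subsequence, $(Y,\zeta_\cA)$ converges in distribution. Let $(Y^{(r)},\zeta^{(r)})$ be the limit and $\chi_r(s,t_\cA)$ its characteristic function. By uniform integrability the means converge. The moment bounds in \eqref{beta} and \eqref{expY} persist, and \eqref{cf} holds for $\chi_r$ and all $s$. Let $\Sigma_r$ be the sum of $r$ independent copies of $\zeta$. For $r>I$, Fourier inversion and dominated convergence show that $\Omega\,\Pb\{\Sigma_r=n\}$ tends to
\[
c_r=\frac1{(2\pi)^I}\int_{\mathbb R^\cB\times[-\pi,\pi]^\cA}\chi_r(s,t_\cA)^r\,e^{-\ii r\ip s{\E Y^{(r)}}-\ii\ip{t_\cA}{n_\cA}}\,ds\,dt_\cA.
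\]

\emph{Step 3: $c_r>0$ for some $r$.} Let $r\to\infty$ along a sequence on which the covariance matrix of $Y^{(r)}$ converges to a matrix $\mathsf V$. Then
\[
\chi_r\Big(\frac s{\sqrt r},t_\cA\Big)e^{-\ii\ip s{\E Y^{(r)}}/\sqrt r}=1-\frac{\ip s{\mathsf Vs}}{2r}+\frac1r\sum_{i\in\cA}\bar n_i(e^{\ii t_i}-1)+o(1/r).
\]
Here we used \eqref{beta} and \eqref{expY}. The mixed term is $O(r^{-1/2}\Pb\{\zeta^{(r)}\ne0\}^{3/4})=O(r^{-5/4})$ by H\"older's inequality.

By \eqref{cf}, the region $|s|>2C_0$ contributes $O(2^{-r})$ to $c_r$. Every characteristic function satisfies $1-|\chi(js)|^2\le j^2(1-|\chi(s)|^2)$ for integers $j$. Taking $j=\lceil2C_0/|s|\rceil$, we get $|\chi_r(s,0)|\le e^{-c|s|^2}$ for $|s|\le2C_0$. In particular, $\mathsf V$ is nonsingular. Since $|\chi_r(s,t_\cA)-\chi_r(s,0)|\le C/r$, we have $|\chi_r(s,t_\cA)|^r\le Ce^{-cr|s|^2}$ in this region. Dominated convergence now gives
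\[
r^{|\cB|/2}c_r\to\det(2\pi\mathsf V)^{-1/2}\prod_{i\in\cA}e^{-\bar n_i}\frac{\bar n_i^{n_i}}{n_i!}>0.
\]

Fix $r$ with $c_r>0$. By \eqref{conv},
\[
\pi_ne^{J(n)}\ge\pi_nz^n\ge(1+N/g_-)^{1-r}\,\Pi(a)^r\,\Pb\{\Sigma_r=n\}.
\]
By \eqref{beta}, $\Pi(a)=1+\sum_ig_i\beta_i\ge cN/r$ and $N/\Omega\ge cb(n)$. So $\pi_ne^{J(n)}/b(n)$ is bounded away from zero along the subsequence of Step 2. This contradiction proves Theorem \ref{T1}.\qed

\subsection{Proof of Theorem \ref{T2}}\label{S2}

Along each line parallel to $\one$, the function $R$ increases from $-\int q$ to $\infty$. For $M\ge1/g_-$, define the real analytic function $\Lambda_M$ by $R(a-\Lambda_M(a)\one)=M$. Then $\Lambda_M\downarrow\Lambda$ as $M\to\infty$. We shall bound the derivatives of $\Lambda_M$ uniformly.

Fix $a$, and let $k$ and $p_0$ correspond to $a-\Lambda_M(a)\one$. Since $DR\ge g_-R$, we have $p_0\le1/2$. Let $GF(u)$ be the expected integral of $F(X_t)$ up to absorption, for $X_0=u$. Put $\Gamma f=\int(\Delta f)^2dk$ and
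\[
\|f\|=2\sup|f|+(\sup G\Gamma f)^{1/2}.
\]
Suppose that $f$ is bounded, $f(\infty)=f(0)$, $|f(\dagger_i)|\le A$ and $G|\cL_kf|\le A$. Formula \eqref{dyn} with $T\to\infty$ gives first $(1-p_0)|f(0)|\le2A$, and then $|f|\le5A$. Applied to $f^2$, together with \eqref{prod}, it gives $G\Gamma f\le35A^2$. Hence
\begin{equation}\label{norm}
\|f\|\le16A.
\end{equation}

For a vector $\xi$ with $|\xi_i|\le1$, expand in powers of $s$:
\[
\Phi\big(u;a+s\xi-\Lambda_M(a+s\xi)\one\big)-\Lambda_M(a+s\xi)=\sum_{j\ge0}W_j(u)s^j.
\]
The left-hand side solves $W'=\cN_mW$. It equals $-a_i-s\xi_i$ at $\dagger_i$, and it equals $-\Lambda_M(a+s\xi)$ at $0$. Its value at infinity exceeds its value at $0$ by $M$. Each $W_j$ is a finite combination of derivatives of $\Phi$ and constants, and so is bounded. For $j\ge1$ we therefore have $W_j(\infty)=W_j(0)$ and
\[
\cL_kW_j=\sum_{r\ge2}\ \sum_{\substack{j_1+\ldots+j_r=j\\ j_1,\ldots,j_r\ge1}}\int\frac{g^{r-1}}{r!}\Delta W_{j_1}\cdots\Delta W_{j_r}\,dk.
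\]
By the Cauchy--Schwarz inequality, $G\int|\Delta W_{j_1}\cdots\Delta W_{j_r}|\,dk\le\|W_{j_1}\|\cdots\|W_{j_r}\|$. By \eqref{norm} and induction, $\sum_{j\ge1}\|W_j\|s^j$ is majorized coefficientwise by the solution of
\[
x=16\big[s+(e^{g_+x}-1-g_+x)/g_+\big],\qquad x(0)=0,
\]
which is analytic near $s=0$. Thus $|W_j(0)|\le C^j$. By polarization,
\begin{equation}\label{der}
|\partial^{\omega}\Lambda_M(a)|\le|\omega|!\,C^{|\omega|}
\end{equation}
for all $a$ and all multi-indices $\omega\ne0$. So $\Lambda_M\to\Lambda$ with all derivatives, $\Lambda$ satisfies \eqref{der}, and $\Lambda$ is real analytic.

We have $\nabla\Lambda_M(a)=(p_1,\ldots,p_I)/(1-p_0)$, evaluated at $a-\Lambda_M(a)\one$. Letting $M\to\infty$ in \eqref{sand}, we obtain, with $p=\nabla\Lambda(a)$,
\begin{equation}\label{sand2}
\frac1{g_-}\ln\sum_ip_ie^{g_-\xi_i}\le\Lambda(a+\xi)-\Lambda(a)\le\frac1{g_+}\ln\sum_ip_ie^{g_+\xi_i}.
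\end{equation}
By \eqref{sand} at the origin, $\Lambda(a)-\max_ia_i$ is bounded below. So the upper bound in \eqref{sand2} excludes $p_i=0$. Expansion of \eqref{sand2} at $\xi=0$ puts the Hessian between $g_-$ and $g_+$ times the matrix $(p_i\delta_{ij}-p_ip_j)$, whose kernel is $\mathbb R\one$.

For a direction $\sigma$, the function $\Lambda(a)-\ip\sigma a$ is thus strictly convex and coercive on $\mathbb R^I/\mathbb R\one$. This gives the existence and uniqueness of $a^*$ and the formula for $J(n)$. Analyticity of $a^*$ follows from the inverse function theorem.

To prove \eqref{ratio}, take $a=a^*-\one/N$ and write \eqref{four} for $n$ and for $n+\one_i$ with this same $a$. The integrands differ by the factor $e^{-\ii g_iy_i}$, and $|e^{-\ii g_iy_i}-1|\le Cw(y)/\sqrt{n_i}$. By \eqref{dom}, \eqref{int} and Theorem \ref{T1},
\[
\big|(1+g_i/N)^je^{-g_i/N}z_i^*\pi_{n+\one_i}-\pi_n\big|\le Cn_i^{-1/2}b(n)e^{-J(n)}\le Cn_i^{-1/2}\pi_n.
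\]
This proves \eqref{ratio}.\qed

\subsection{Proof of Theorem \ref{T3}}

In this subsection $a^*$ ranges over a compact subset of $\partial\cK$, on which $|a_i^*|\le A$. Constants may depend on the system and on this subset, and all limits are uniform on it. We put $a=a^*-\epsilon\one$ with $0<\epsilon\le1$. Starred objects refer to $a^*$ and the others to $a$. Since $\phi\succeq0$, we have $\Delta\Phi\le\Delta\Phi^*$ and $k\le k^*$.

\subsubsection{Reduction to a real limit}

\begin{lem}\label{Ltransfer}
Suppose that $\epsilon\Pi(a^*-\epsilon\one)\to\kappa$ as $\epsilon\downarrow0$, uniformly on compact subsets of $\partial\cK$. Then $\kappa_n\to\kappa$ as $|n|\to\infty$ with $n/|n|\to\gamma$.
\end{lem}

\begin{proof}
Let $a^*$ correspond to $n$. Then $\sigma$, $a^*$ and $H$ converge; let $H_0$ be the limit of $H$. For $\eta\in\mathbb C^{I-1}$ put $\tilde\eta=(\eta,0)-\ip\sigma{(\eta,0)}\one$, with the bilinear pairing. For real $(s,\eta)$ with $s>\frac12\ip\eta{H_0\eta}$, Taylor's formula for $\Lambda$ and the hypothesis give
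\[
\frac1N\Pi\Big(a^*-\frac sN\one+\frac{\tilde\eta}{\sqrt N}\Big)\to\frac\kappa{s-\frac12\ip\eta{H_0\eta}}.
\]
Since $\Pi\succeq0$, the left-hand side is locally uniformly bounded in the tube over this real domain. By Vitali's theorem, the convergence holds in the tube, with all derivatives.

In \eqref{four} take $a=a^*-\one/N$ and substitute $y=t\one/N+\tilde\eta/\sqrt N$. The Jacobian is $N^{-(I+1)/2}$, we have $N\ip\sigma y=t$, and $w(y)\ge c(1+|t|+|\eta|^2)$. By \eqref{dom} and dominated convergence,
\[
N^{(I-1)/2}\pi_ne^{J(n)-1}\to\frac{g_1\cdots g_I}{(2\pi)^I}\iint\frac{\kappa\,j!\,e^{-\ii t}\,dt\,d\eta}{(1+\frac12\ip\eta{H_0\eta}-\ii t)^{j+1}}.
\]
Since $\int j!(x-\ii t)^{-j-1}e^{-\ii t}dt=2\pi e^{-x}$ for $x>0$, the right-hand side equals $e^{-1}\kappa\,g_1\cdots g_I\,((2\pi)^{I-1}\det H_0)^{-1/2}$.
\end{proof}

\subsubsection{The equation for large $u$}

\begin{lem}\label{Llog}
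For $a\in\cD$ we have $g_-\phi\le\psi'/\psi\le g_+\phi$.
\end{lem}

\begin{proof}
Put $\tilde\Phi(u)=\int_0^u\phi$ and $\tilde\Phi(\dagger_i)=-\infty$. Subtracting \eqref{V} at $z=0$ from \eqref{V} at $z$, we get $\phi=\int g^{-1}(1-e^{-g\Delta\tilde\Phi})\,dk$. For $s>0$,
\[
\cL_ke^{s\tilde\Phi}=se^{s\tilde\Phi}\Big(\phi-\int\frac{1-e^{-s\Delta\tilde\Phi}}s\,dk\Big).
\]
This is nonnegative for $s=g_+$ and nonpositive for $s=g_-$. Now apply \eqref{mono}.
\end{proof}

We shall also apply $\cL$ and $\cN$ to functions on $\mathbb R$, for which every jump leads from $u$ to $u-l$. Put $m^\theta=e^{g\theta l}m$.

\begin{lem}\label{Lliou}
Let $\theta\ge0$ be such that $m^\theta$ is finite. A bounded function on $\mathbb R$ satisfying $f'=\cN_{m^\theta}f$ is constant.
\end{lem}

\begin{proof}
Let $X$ be the L\'evy process with kernel $m^\theta$, started at $0$. By \eqref{subsup}, $e^{-g_-f(x+X_t)}$ is a bounded supermartingale and $e^{-g_+f(x+X_t)}$ is a bounded submartingale. So $f(x+X_t)$ converges. By the Hewitt--Savage law its limit is a constant $c(x)$. The two martingale inequalities give $f(x)\le c(x)\le f(x)$. With positive probability there is no jump before a given time $s$, so $c(x)=c(x+s)$.
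\end{proof}

In case (a), strict convexity of $s\mapsto\sum_i\lambda_i(\E e^{sB_i}-1)$ gives $1<\int l\,dm^\theta<\infty$. Equation \eqref{nu} reads $\nu=\int(1-e^{-\nu l})\,dm^\theta$. Its right-hand side is bounded and strictly concave, so there is exactly one positive root.

In case (b), put $\theta=0$ and
\[
U(u)=\int_u^\infty\Pb\{L_1>x\}\,dx,\qquad\omega_i(u)=\Pb\{L_i>u/2\}\,U(u)^{-g_i/g_1}.
\]
By Karamata's theorem \cite{BGT}, $U(u)\sim u\Pb\{L_1>u\}/(\alpha-1)$. Hence $\omega_1(u)=O(1/u)$, and $\omega_i(u)=O(u^{-1-c})$ for $i\ne1$.

\begin{lem}\label{Lflat}
In case \textup{(a)}, $|\Phi^*(u)-\theta u|\le C$ and $k^*\le Cm^\theta$. In case \textup{(b)}, we have $|\Phi^*+g_1^{-1}\ln U|\le C$, and
\begin{equation}\label{kb}
k_u^*\le Cm\ \text{ on }\{l\le u/2\},\qquad k_u^*(\{i\}\times(u/2,\infty))\le C\omega_i(u).
\end{equation}
In both cases $\Phi^*\ge-A$, the function $\phi^*$ is bounded, and $\phi^*(u)\to\theta$ as $u\to\infty$.
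\end{lem}

\begin{proof}
\emph{Case} (a). The function $f(u)=\theta u-A$, with $f(\dagger_i)=-A$, has $\Delta f\le\theta l$. Hence $\cN_mf\le\theta=f'$, and $\Phi^*\ge f$ by Lemma \ref{Lmax}.

For the upper bound, define $f$ on $\mathbb R$ by $f(u)=\Phi^*(u)-\theta u$ for $u\ge0$ and $f(u)=A-\theta u$ for $u<0$. Then $f'\ge\cN_{m^\theta}f$ on $[0,\infty)$. The L\'evy process with kernel $m^\theta$ has a finite negative mean. Let $-O$ be its position on first entering $(-\infty,0)$. By \eqref{subsup},
\[
e^{-g_-f(u)}\ge\E_ue^{-g_-(A+\theta O)}.
\]
The process is transient, so its occupation density, which is the expected number of visits to a point, is bounded. Hence $\Pb_u\{O>x\}\le C\int_x^\infty m^\theta(l>t)\,dt$ for all $u\geq0$. The laws of $O$ are therefore tight, and $f\le C$ on $[0,\infty)$.

\emph{Case} (b). Keeping in \eqref{anc} only the event that the ancestor is alive, we get $\phi^*(u)\ge c\Pb\{L_1>u\}\exp(g_1\int_0^u\phi^*)$. Divide by the exponential and integrate over $(u,\infty)$. This gives $e^{-g_1\Phi^*(u)}\ge cU(u)$.

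For the lower bound take
\[
f(u)=g_1^{-1}\ln\frac{U(u_0)}{U(\max(u,u_0))}-A,\qquad f(\dagger_i)=-A.
\]
For $u<u_0$ we have $f'=\cN_mf=0$. For $u>u_0$ we have $f'(u)=(c_1+o(1))/u$, where $c_1=(\alpha-1)/g_1$. If $l\le u/2$, then $\Delta f\le g_1^{-1}\ln(U(u-l)/U(u))\le Cl/u$. By dominated convergence, these jumps contribute at most $(\rho c_1+o(1))/u$ to $\cN_mf$. Both error terms tend to zero as $u\to\infty$ and do not depend on $u_0$. The remaining jumps contribute at most $\sum_i\lambda_i\omega_i(u)U(u_0)^{g_i/g_1}$. As $\rho<1$, we get $f'\ge\cN_mf$ for large $u_0$, and Lemma \ref{Lmax} gives $\Phi^*\ge f$.

In both cases, the bounds on $k^*$ follow from those on $\Phi^*$. By \eqref{V}, $\phi^*$ is then bounded. Along any sequence of points $a^*$ and $u\to\infty$, the functions $x\mapsto\Phi^*(u+x)-\Phi^*(u)-\theta x$ have a locally uniformly convergent subsequence, with a bounded limit $f$. The bounds on $k^*$ allow us to pass to the limit in the right-hand side of \eqref{V}, which gives $f'=\cN_{m^\theta}f$. By Lemma \ref{Lliou}, $f=0$. So the right-hand side of \eqref{V} at $u$ tends to $\theta$. It remains to recall that $q(u)\to0$.
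\end{proof}

\subsubsection{Proof of part \textup{(a)}}
Take a sequence of points $a^*$ and numbers $\epsilon\to0$ along which $\epsilon\Pi(a)$ converges to some $\kappa$. By \eqref{pole}, $0<\kappa<\infty$. By Lemma \ref{Ltransfer}, it suffices to prove that $\kappa=\theta/\nu$.

Fix $\delta>0$ with $\rho e^{g_+\delta}<1$, and define $u_\epsilon$ by $\int_{u_\epsilon}^\infty\phi=\delta$. Since $R(a)\to\infty$ and $\Phi\le\theta u+C$, we have $u_\epsilon\to\infty$. Along a subsequence,
\[
\Phi(u_\epsilon+x)-R(a)\to f(x),\qquad h_\epsilon(x):=\psi(u_\epsilon+x)/\Pi(a)\to h(x),
\]
locally uniformly on $\mathbb R$. By Lemmas \ref{Llog} and \ref{Lflat} and dominated convergence, the limits satisfy
\begin{gather*}
f\le0,\qquad0\le f'\le\theta,\qquad f'=\cN_mf,\qquad\cL_{\bar k}h=0\ \text{ for }\bar k=e^{g\Delta f}m,\\
0<h\le1,\qquad h(0)\le e^{-g_-\delta},\qquad g_-f'\le h'/h\le g_+f'.
\end{gather*}
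For $x>0$, separating the jumps with $l\le x$ from the others gives
\[
h_\epsilon'(x)\le e^{g_+\delta}\int_0^xm(l>x-t)\,h_\epsilon'(t)\,dt+Cm^\theta(l>x).
\]
This is a defective renewal inequality with an integrable forcing term. So all the $h_\epsilon'$ are dominated on $(0,\infty)$ by one integrable function, and $h(+\infty)=1$. In particular, neither $h$ nor $f$ is constant. By Lemma \ref{Lliou}, $f(-\infty)=-\infty$, and hence $h(-\infty)=0$.

Next consider
\[
S_\epsilon=\Phi^*-\Phi+\epsilon=\int_0^\epsilon\psi(\cdot\,;a+s\one)\,ds.
\]
By \eqref{ric}, $\epsilon\psi\le S_\epsilon\le\epsilon\psi/(1-g_+\epsilon\psi)$ wherever $g_+\epsilon\psi<1$. So, along a further subsequence, $S_\epsilon(u_\epsilon+x)$ converges to a positive function $S(x)$, with $S'=\theta-f'$ and
\begin{equation}\label{Sh}
S(x)/h(x)\to\kappa\quad\text{as }x\to-\infty.
\end{equation}
The equation for $f$ becomes
\begin{equation}\label{Seq}
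S'=\int\frac{1-e^{-g\Delta S}}g\,dm^\theta.
\end{equation}
Differentiating it gives $\cL_{\bar k}S'=0$. Since $S(-\infty)=0$, \eqref{Seq} gives $S'(-\infty)=0$. Since $f$ has a finite limit at $+\infty$, its equation gives $S'(+\infty)=\theta$. Thus $S'-\theta h$ is bounded, is annihilated by $\cL_{\bar k}$, and tends to zero at both ends of the line. Stopping the process with kernel $\bar k$ on leaving $(-T,T)$ and letting $T\to\infty$, we conclude that $S'=\theta h$.

By \eqref{Sh}, $S'/S\to\theta/\kappa$ at $-\infty$. Divide \eqref{Seq} by $S(x)$, after which the integrand is at most one, and let $x\to-\infty$. We obtain $\theta/\kappa=\int(1-e^{-l\theta/\kappa})\,dm^\theta$, that is, $\theta/\kappa=\nu$.\qed

\subsubsection{Proof of part \textup{(b)}}
Since $1/\Pi$ vanishes at $\partial\cK$ and $D(1/\Pi)=-D\Pi/\Pi^2$, Lemma \ref{Ltransfer} reduces the claim to $D\Pi/\Pi^2\to g_1$ as $\epsilon\downarrow0$. Put
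\[
f=\frac{D\psi}\psi-g_1(\psi-1),\qquad f(\dagger_i)=0.
\]
Then $f(0)=0$, and we must show that $f(\infty)=o(\Pi)$.

We have $\cL_kD\psi=\int g(\Delta\psi)^2dk$ and $\cL_k(\psi^2-\psi)=\int(\Delta\psi)^2dk$. By \eqref{prod},
\begin{equation}\label{feq}
f'(u)=F(u)+\int_0^u\tilde k_u(l>u-t)\,f'(t)\,dt,
\end{equation}
where
\[
F=\frac1\psi\int(g-g_1)(\Delta\psi)^2dk,\qquad\tilde k=\frac{\psi(v)}{\psi(u)}\,k.
\]
By Lemma \ref{Llog}, $\tilde k\le e^{(g-g_-)\Delta\Phi^*}m$. So Lemma \ref{Lflat} gives
\begin{align*}
\int_t^\infty\tilde k_u(l>u-t)\,du\le{}&\int_t^\infty\!\!\int_{u-t<l\le u/2}e^{(g-g_-)\Delta\Phi^*}dm\,du\\
&+C\sum_i\int_t^\infty\omega_i(u)U(u)^{g_-/g_1}du.
\end{align*}
Both terms are bounded in $t$. As $t\to\infty$, the first tends to $\rho$ by dominated convergence, and the second tends to zero. Choose $t_0$ such that their sum is at most $(1+\rho)/2$ for $t\ge t_0$. By Gronwall's inequality, $\psi$ and then $f'$ are bounded on bounded intervals, uniformly in $\epsilon$. Integrating the absolute values in \eqref{feq} over $[0,T]$, we get
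\[
\frac{1-\rho}2\int_0^T|f'|\le C+\int_0^\infty|F|.
\]

It remains to show that $\int_0^\infty|F|=o(\Pi)$. Only jumps of classes $i\ne1$ contribute to $F$. Fix $K$ and divide these jumps into three groups.

If $l\le\min(K,u/2)$, then $\Delta\psi/\psi\le g_+\int_{u-l}^u\phi^*$, which tends to zero as $u\to\infty$. Since $\int\Delta\psi\,dk=\psi'$, and $\psi$ is bounded on bounded intervals, this group contributes $o(\Pi)$.

If $K<l\le u/2$, we use \eqref{kb} and $\int_l^\infty(\psi(u)-\psi(u-l))\,du\le l\,\Pi$. This group contributes at most $C\Pi\int_{l>K}l\,dm$.

The jumps with $l>u/2$ contribute at most $C\sum_{i\ne1}\int_0^\infty\psi\,\omega_i$. This is $o(\Pi)$ by dominated convergence, because $\psi/\Pi\le1$ tends to zero pointwise.

Letting $K\to\infty$ completes the proof.\qed

\subsubsection{Proof of part \textup{(c)}}
We first show that, for fixed $n$, $\kappa_n$ is continuous in the service time distributions. Consider a convergent sequence of tuples, marked by the superscript $(r)$. A busy period contains finitely many flows, so it can be coupled with the busy period of the limit system so that they coincide with probability tending to one. Hence $\liminf\pi_x^{(r)}\ge\pi_x$ for every state $x$. As $\sum_x\pi_x^{(r)}=1/(1-\rho^{(r)})\to\sum_x\pi_x$, we get $\pi_x^{(r)}\to\pi_x$.

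Fix $a\in\mathbb R^I$. By \eqref{sand} the sequence $\Lambda^{(r)}(a)$ is bounded. Let it tend to $t$ along a subsequence. For $s>0$, \eqref{pole} places the limit points of $\Pi^{(r)}(a-(t+s)\one)$ between $(1-e^{-g_+s})^{-1}$ and $(1-e^{-g_-s})^{-1}$. The bound for $s/2$ justifies termwise passage to the limit for $s$. So $\Pi(a-(t+s)\one)$ is finite for $s>0$ and is unbounded as $s\downarrow0$. This means that $t=\Lambda(a)$. By \eqref{der}, $\Lambda^{(r)}\to\Lambda$ locally uniformly with all derivatives. Hence $a^*$, $J(n)$, $H$ and $\kappa_n$ converge.

Therefore, for each class $i$ and each integer $j\ge1$, the set of tuples such that
\[
|\kappa_{\lfloor M\gamma\rfloor}-1/g_i|<1/j\quad\text{for some integer }M\ge j
\]
is open. It is also dense. Indeed, truncate all the distributions at a high level, and then mix a small Pareto component of finite mean into the $i$th one. Part (b) applies to the resulting tuple, with $i$ as the distinguished class. The space of tuples is an open subset of a complete metric space, so Baire's theorem finishes the proof.\qed

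\section{The most likely direction}\label{Sdir}

The most likely composition of a large population was posed in \cite{Ab} as an optimization problem. It can now be identified for all service time distributions. The function $s\mapsto\Lambda(s/g_1,\ldots,s/g_I)$ is negative at $0$ and increases strictly to infinity. Let $s_0>0$ be its zero, and put
\[
a^0=(s_0/g_1,\ldots,s_0/g_I),\qquad p^0=\nabla\Lambda(a^0),\qquad\gamma_i^0=\frac{p_i^0/g_i}{\sum_jp_j^0/g_j}.
\]

\begin{cor}
For every system with $\rho<1$, the sequence $e^{s_0M}\Pb\{|Q|=M\}$, $M\ge1$, is bounded away from zero and infinity. The conditional laws of $(Q-M\gamma^0)/\sqrt M$ given $|Q|=M$ are tight.
\end{cor}

\begin{proof}
By \eqref{sand2} at $a^0$ and \eqref{gibbs},
\[
\frac N{g_+}\Ent(\sigma|p^0)\le J(n)-s_0|n|\le\frac N{g_-}\Ent(\sigma|p^0).
\]
For $|n|=M$, both bounds are of the order $\sum_i(n_i-M\gamma_i^0)^2/M$, with constants depending on the system. Moreover, $b(n)\le1$, and $b(n)$ is of the order $M^{-(I-1)/2}$ when $n/M$ is near $\gamma^0$. Summing \eqref{main} over $|n|=M$ gives both claims.
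\end{proof}

\section{Concluding remarks and an open problem}\label{Send}

Unequal weights destroy the insensitivity of \eqref{PS}, and the results above locate this loss. The exponent $J$ is determined by the scalar equation \eqref{V} and is confined to the insensitive bounds \eqref{Jbound}. The polynomial factor is that of the egalitarian system. The remaining factor is bounded above and below in terms of the weights. The constant in the lower bound of Theorem \ref{T1} was obtained by compactness, and we have no explicit value for it.

All limit points of $\kappa_n$ found in Theorem \ref{T3} lie in $[1/g_+,1/g_-]$. By \eqref{pole}, so do all limit points of $\epsilon\Pi(a^*-\epsilon\one)$. We do not know whether every limit point of $\kappa_n$ along a direction lies in this interval for arbitrary service time distributions. If so, Theorem \ref{T3}(c) shows that the interval is the best possible.

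\end{document}
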